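# Separating Score Matching from Maximum Likelihood in High-Dimensional Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study denoising score matching for symmetric two-component mixed linear regression (MLR) with unknown mixing weights and Gaussian covariates, when the dimension $d$ grows with the sample size $n$. We show that score matching can be strictly more accurate than the maximum-likelihood estimator (MLE). The outcome depends on one number, the mean $\bar a$ of the retained-signal level under the training weights, which equals $1/2$ for the likelihood. For weak signals, we derive the high-dimensional limit of the estimator for every weighting. The MLE is asymptotically orthogonal to the ground truth on an explicit region where least squares is not. Score matching achieves weak recovery wherever any estimator can if and only if $\bar a=3/10$. For $d=o(\sqrt n/\ln^3n)$, it attains the minimax rate at every level of mixing imbalance if and only if $\bar a<3/8$, whereas the MLE can lose a factor $d^{1/4}$. The noise-prediction loss with a constant noise schedule has $\bar a=1/3$ and is therefore rate-optimal.

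## 1 Introduction

A diffusion model is trained by averaging denoising losses over noise levels, and the weights in this average are a design choice. One choice corresponds to the likelihood (Song et al., 2021), while the common noise-prediction loss uses another (Ho et al., 2020). In regular models of fixed dimension, likelihood weighting is asymptotically efficient (Chewi et al., 2025). This suggests that other weightings can only lose accuracy. The argument does not apply when the dimension grows and the components of a mixture are close together.

We examine that regime in symmetric two-component MLR, where

$$
y\mid x\sim\frac{1+\tanh\nu^*}{2}\,\mathcal N(\langle\theta^*,x\rangle,1)+\frac{1-\tanh\nu^*}{2}\,\mathcal N(-\langle\theta^*,x\rangle,1)
$$

and both $\theta^*\in\mathbb R^d$ and $\nu^*$ are unknown. For fixed $d$ and fixed $\theta^*\ne0$, Luo and Hashemi (2026b) proved that path-integrated score matching has the limit law of the MLE. They also showed that the high-noise loss is least squares for $c^*=\theta^*\tanh\nu^*$, and observed numerically that spectral information enters at the next order. A weighting of the noise levels thus sets the balance between linear and spectral information, which raises the following questions.

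> **Questions:** *In growing dimension, can a weighting of the noise levels be statistically better than the likelihood? Which weightings find the regression direction as soon as any method can, and which attain the minimax rate without knowing the mixing weights?*

**Score matching and noise weighting.** Koehler et al. (2023) related the efficiency lost by score matching to isoperimetry. Chewi et al. (2025) and Luo and Hashemi (2026b) showed that a long diffusion path removes this loss. Kingma and Gao (2023) interpreted monotone weightings as likelihood bounds for noise-augmented data. Shah et al. (2023), Ambrogioni et al. (2026) and Klinger et al. (2026) studied how noise levels affect training. Outside score matching, the MLE is known to be improvable by constant factors in high-dimensional regression (Bean et al., 2013), and in rate over some nonparametric classes (Birgé and Massart, 1993). We know of no earlier result in which a diffusion weighting improves the worst-case rate of the MLE in a correctly specified parametric model.

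**Weak signals and mixing imbalance.** For balanced MLR, the worst-case rate is $(d/n)^{1/4}$ up to logarithms (Chen et al., 2014; Kwon et al., 2021). For Gaussian mixtures with a *known* imbalance $t^*$, Weinberger and Bresler (2022) obtained the rate $\min\{(d/n)^{1/4},\sqrt{d/n}/t^*\}$, again up to logarithms. Luo and Hashemi (2026a) found the same two regimes for Expectation-Maximization (EM) with fixed weights in MLR at $\theta^*=0$. Weak-recovery thresholds are known for spectral estimators and their combinations with linear ones (Mondelli and Montanari, 2019; Mondelli et al., 2022; Zhang et al., 2022). These results do not determine what the MLE or score matching does when the weights are fitted as well.

### 1.1 Technical Overview and Contributions

We combine a weak-signal moment expansion, in the spirit of Katsevich and Bandeira (2023), with localized deviation bounds of the type used by Dwivedi et al. (2020) and Wu and Zhou (2021). Exact constants come from random-matrix universality (Brailovskaya and van Handel, 2024).

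- **High-Dimensional Limit of Weighted Score Matching** (Section 3). We reduce the empirical loss to a quadratic function of the first two moments of the mixture. For weak signals, a three-variable problem then describes its global minimizer (Main Theorem 3.2).

- **Weak Recovery** (Section 4). We find the recovery boundary for every weighting, including the likelihood (Main Theorem 4.1). Only the mean level $3/10$ reaches the information-theoretic boundary everywhere (Corollary 4.3).

- **Minimax Rates** (Section 5). Score matching adapts to an unknown imbalance when its mean level is below $3/8$, and this threshold is sharp (Main Theorem 5.2). The MLE and the path-integrated estimator of Luo and Hashemi (2026b) lie above it, for every terminal level.

**Table 1: Comparison with related work.**

| Work | Dimension | Mixing weights | Main result |
|---|---|---|---|
| Luo and Hashemi (2026b) | Fixed | Unknown | Score matching has the limit law of the MLE |
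| Kwon et al. (2021) | Growing | Known, equal | EM is minimax up to logarithms |
| Weinberger and Bresler (2022) | Growing | Known | Imbalance improves the rate for Gaussian mixtures |
| This work | Growing | Unknown | Score matching improves on the MLE, with sharp thresholds |

**Organization.** Section 2 defines the model and losses. Sections 3–5 state the results and sketch the arguments. Appendix A contains the supporting lemmas, and Appendices B–D contain the proofs.

## 2 Problem Setup

This section fixes the asymptotic regime, the family of estimators, and the coordinates used to analyze them.

### 2.1 Mixed Linear Regression in Growing Dimension

We observe $n$ independent copies of $(x,y)$, where $y=s\langle\theta^*,x\rangle+\varepsilon$. The variables $x\sim\mathcal N(0,I_d)$, $\varepsilon\sim\mathcal N(0,1)$ and $s\in\{\pm1\}$ are independent, and $\mathbb Es=t^*:=\tanh\nu^*$. By exchanging labels, we take $t^*\ge0$. Our estimators are linearly equivariant, so the results extend to $x\sim\mathcal N(0,\Sigma)$ in the $\Sigma$-norm.

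Put $\delta=\sqrt{d/n}$ and $L=\ln n$. The ground truth may depend on $n$. Throughout, for a fixed $R>0$, we assume

$$
d\to\infty,\qquad dL^6/n\to0,\qquad \|\theta^*\|\le R. \tag{1}
$$

### 2.2 Weighted Score Matching Losses

For a candidate $\vartheta=(\theta,\nu)\in\mathbb R^d\times[-\infty,\infty]$, write $t=\tanh\nu$, $\mu=\langle\theta,x\rangle$ and

$$
f(w)=\mu\tanh(\mu w+\nu),\qquad\text{so that}\qquad f'=\mu^2-f^2.
$$

At retained-signal level $a\in[0,1]$, the diffused response is $y_a=\sqrt a\,y+\sqrt{1-a}\,\xi$, with independent $\xi\sim\mathcal N(0,1)$. The model score is $-y_a+\sqrt a f(w)$, where $w=\sqrt a\,y_a$. Up to a parameter-free term, the fixed-scale loss of Luo and Hashemi (2026b) at one observation is

$$
\ell_a(\vartheta)=\mathbb E_\xi\big[\tfrac12f(w)^2-yf(w)+af'(w)\big] \tag{2}
$$

(Lemma A.1). Let $P_n$ denote the sample average and let $\omega_n$ be a probability measure on $[0,1]$. Our estimator $\hat\vartheta$ is any measurable global minimizer of

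$$
\widehat{\mathcal R}(\vartheta)=P_n\int\ell_a(\vartheta)\,\omega_n(\mathrm da).
$$

We assume that the **mean level** $\bar a_n=\int a\,\omega_n(\mathrm da)$ converges to some $\bar a\in(0,1]$.

**Table 2: Standard objectives and their mean levels.** Here $a_T$ is the terminal level.

| Objective | Weighting | Mean level |
|---|---|---|
| Fixed-scale loss | Point mass at $a$ | $a$ |
| Path-integrated loss | Uniform on $[a_T,1]$ | $(1+a_T)/2$ |
| Negative log-likelihood | Uniform on $[0,1]$ | $1/2$ |
| Noise-averaged negative log-likelihood of $y_{a_1}$ | Uniform on $[0,a_1]$ | $a_1/2$ |
| Noise prediction, constant schedule | $\propto(1-a)\,\mathrm da$ on $[a_T,1]$ | $(1+2a_T)/3$ |

In the last row, the noise-prediction error is $2a(1-a)\ell_a$ up to a parameter-free term, and the time element is proportional to $\mathrm da/a$. Other schedules have other mean levels.

### 2.3 Notations on Moment Coordinates and Errors

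Let $u=\theta/\|\theta\|$, or any unit vector if $\theta=0$. Define

$$
\gamma=t\|\theta\|,\quad \tau=(1-t^2)\|\theta\|^2,\quad c=\gamma u,\quad S=\tau uu^\top,\quad \rho=\langle u,u^*\rangle .
$$

The candidate has conditional mean $\langle c,x\rangle$ and conditional variance $1+x^\top Sx$. Every $(\gamma,\tau,u)\in\mathbb R\times[0,\infty)\times\mathbb S^{d-1}$ comes from a candidate, and $\theta\theta^\top=cc^\top+S$. Stars and hats mark values at the ground truth and at the estimator. We write $\mathrm{err}=\min_\pm\|\hat\theta\pm\theta^*\|$, and "w.h.p." means with probability tending to one.

## 3 High-Dimensional Limit of Weighted Score Matching: Quadratic Reduction and Variational Formula

In this section, we show that for small parameters the data enter the loss mainly through

$$
\zeta=P_n[\varepsilon x],\qquad g=c^*+\zeta,\qquad W_0=P_n[(\varepsilon^2-1)xx^\top].
$$

Lemma A.5 constructs a matrix $W$ that is within $O_P(\delta^2)$ of $W_0$ and is rotationally invariant given $\zeta$. Define

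$$
A=\|c-g\|,\qquad B^2=(\tau-\tau^*)^2+\tfrac43\tau\tau^*(1-\rho^2),\qquad \Lambda=\|\theta\|+\|\theta^*\|+\delta,
$$

$$
Q(\vartheta)=\tfrac12A^2+\bar a_n\big(\tfrac32B^2-\tau\,u^\top Wu\big). \tag{3}
$$

The proofs for this section are in Appendix B.

**Proposition 3.1 (Localization and Quadratic Reduction).** *There are constants $C,C_1\ge1$ and $\Lambda_0>0$, and random variables $K_n$, such that the following hold w.h.p.*

*(a) The minimum is attained, and $\|\hat c-c^*\|+\|\hat\theta\hat\theta^\top-\theta^*\theta^{*\top}\|_F\le C_1\delta L$.*

*(b) Every candidate with $\Lambda\le\Lambda_0$ and $\|c-c^*\|\le C_1\delta L$ satisfies*

$$
|\widehat{\mathcal R}(\vartheta)-K_n-Q(\vartheta)|\le C(\Lambda+L^{-1})(A^2+B^2)+C\Lambda^2\delta^2L^3. \tag{4}
$$

*(c) $\mathrm{err}\le C(d/n)^{1/4}$.*

Signal and noise are comparable in the **weak-signal window**

$$
\|c^*\|^2/\delta^2\to b\in[0,\infty),\qquad \sqrt2\,\|\theta^*\|^2/\delta\to k\in[0,\infty). \tag{5}
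$$

Here $b$ measures the signal in the conditional mean, and $k$ measures the signal in the conditional variance. Every pair $(b,k)$ can occur. A fixed imbalance $t^*>0$ forces $k=0$, while a balanced mixture has $b=0$.

> **Main Theorem 3.2 (Variational Formula).** Under (5), the distance from $(\hat\gamma/\delta,\ \sqrt8\,\bar a\hat\tau/\delta,\ \hat\rho)$ to the set of minimizers of
> $$\Phi(p,z,\rho)=p^2-2\sqrt b\,p\rho+\frac{3z^2}{8\bar a}-\frac{kz}{2}(1+2\rho^2)-2\sqrt{(1-\rho^2)(p^2+z^2)}$$
> over $\mathbb R\times[0,\infty)\times[-1,1]$ tends to zero in probability.

**Proof sketch.** The error in (4) is $o(\delta^2)$ in the window. Fix the overlaps $\rho$ and $\rho'$ of $u$ with $u^*$ and with the direction of $\zeta$. The largest possible value of $u^\top Wu$ is then $\sqrt8\,\delta\sqrt{1-\rho^2-\rho'^2}$ to leading order. Optimizing over $\rho'$ gives the last term of $\Phi$. This step has the same geometry as the spherical spin glass in an external field (Fyodorov and Le Doussal, 2014).

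**Remark (Two Ways to Fit Noise).** Suppose $\theta^*=0$. Fitting the conditional mean along $\zeta$ lowers the loss by $\delta^2/2$ and needs a parameter of norm $\delta$. Fitting the conditional variance along the top eigenvector of $W$ lowers it by $4\bar a\delta^2/3$ and needs a parameter of norm about $\sqrt\delta$. The two directions are nearly orthogonal, and the model has only one direction $u$. The second, more damaging fit wins when $\bar a>3/8$.

## 4 Weak Recovery: Phase Diagram and Optimal Weighting

We now solve the variational problem far enough to decide when the estimator finds the regression direction. We say that it **recovers** if $|\hat\rho|\ge\epsilon$ w.h.p. for some fixed $\epsilon>0$. The proofs are in Appendix C.

> **Main Theorem 4.1 (Phase Diagram).** Assume (5), and set
> $$b_c=(1-k)_+\Big(\frac{(8+2k)\bar a}{3}-1\Big)_+ .$$
> (a) If $b>b_c$, the estimator recovers.
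>
> (b) If $b<b_c$, then $\hat\rho\to0$, $\hat t\to0$ and $\|\hat\theta\|^2/\delta\to(4+k)/\sqrt{18}$ in probability.
>
> (c) Let $b=0$. If $\bar a\ge3/10$, the estimator recovers for every $k>1$. If $\bar a<3/10$, there is a $k>1$ for which $\hat\rho\to0$ in probability.

**Proof sketch.** When $b>0$, the only possible minimizer of $\Phi$ with $\rho=0$ describes a balanced mixture fitted to noise. The Hessian at that point gives the boundary $b_c$. The arithmetic–geometric mean inequality shows that the point is a global minimizer when $b<b_c$.

For comparison, we record the information-theoretic limit. Its proof is the standard second-moment argument, used for phase retrieval by Mondelli and Montanari (2019).

**Proposition 4.2 (Impossibility of Recovery).** *Assume (5) with $b=0$ and $k\le1$, and let $u^*$ be uniform on the sphere. Every unit-vector estimator $\tilde u$ satisfies $\mathbb E\langle\tilde u,u^*\rangle^2\to0$, even if $\|\theta^*\|$ and $t^*$ are known.*

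**Corollary 4.3 (The Optimal Mean Level).** *In the window (5), recovery is possible exactly when $b>0$ or $k>1$. Score matching recovers at all these points if and only if $\bar a=3/10$. The MLE fails to recover whenever $3b+k^2<1$.*

**Remark (Failure of the Likelihood).** Fix any unequal mixing weights and take $0<b<1/3$. Least squares has limiting squared correlation $b/(1+b)$ with the ground truth. The MLE has correlation tending to zero and reports asymptotically equal weights. Its $\hat\nu$ is finite w.h.p., so allowing $\nu=\pm\infty$ is not the cause.

**Remark (Optimal Objectives).** The level $3/10$ is achieved by training at the single scale $a=3/10$, or by likelihood weighting on $[0,3/5]$. Since $\ell_0$ is a least-squares loss, it is also achieved by adding $\frac13P_n(y-\langle c,x\rangle)^2$ to the average negative log-likelihood.

## 5 Minimax Rates: Adaptation to Unknown Mixing Weights

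This section leaves the window (5) and treats all signals of bounded norm. For $t_0\in(0,1/2]$, possibly depending on $n$, let

$$
\mathcal P(t_0)=\{\|\theta^*\|\le R,\ t^*\ge t_0\},\qquad
\epsilon_n(t_0)=\min\Big\{\Big(\frac dn\Big)^{1/4},\ \frac1{t_0}\sqrt{\frac dn}+n^{-1/4}\Big\}.
$$

An estimator is **rate-optimal** on $\mathcal P(t_0)$ if $\mathrm{err}=O_P(\epsilon_n(t_0))$ along every sequence of ground truths in that class. The next proposition justifies this name. Its Fano argument follows the known-weight analyses of Chen et al. (2014) and Weinberger and Bresler (2022), and the extra term $n^{-1/4}$ comes from the unknown weight. The proofs are in Appendix D.

**Proposition 5.1 (Minimax Lower Bound).** *There is a constant $C$ such that, for large $n$, every estimator satisfies $\sup_{\mathcal P(t_0)}\mathbb P(\mathrm{err}\ge\epsilon_n(t_0)/C)\ge1/4$.*

> **Main Theorem 5.2 (Sharp Threshold for Adaptation).**
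>
> (a) If $\bar a<3/8$, then
> $$\mathrm{err}=O_P\big(\min\{\sqrt\delta,\ \delta/t^*+n^{-1/4}+\delta L^{3/2}\}\big).$$
> (b) If $\bar a>3/8$, $t^*>0$ is fixed, and $\|c^*\|^2/\delta^2\to b<8\bar a/3-1$, then
> $$\mathrm{err}=(1+o_P(1))\Big(\frac{8d}{9n}\Big)^{1/4}.$$
> (c) Let $\theta^*=0$ and $d=o(\sqrt n/L^3)$. If $\bar a<3/8$, then, with $Z\sim\mathcal N(0,1)$,
> $$\sqrt n\,\|\hat\theta\|^2\xrightarrow{\ \mathsf d\ }\frac{\sqrt6\,Z_+}{3-8\bar a}.$$
> If $\bar a=3/8$, then $\liminf_n\mathbb P(\sqrt n\|\hat\theta\|^2>K)\ge1/2$ for every $K$.
>
> Hence, for $d=o(\sqrt n/L^3)$, score matching is rate-optimal on every class $\mathcal P(t_0)$ if and only if $\bar a<3/8$.

**Proof sketch.** We compare the estimator with the candidate that has $c=g$ and $\tau=\tau^*$. Turning $u$ away from $g$ increases $A$, but it can also increase $u^\top Wu$. A sharp bound on this gain leaves the quadratic form

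$$
\tfrac12A^2-\sqrt8\,\bar aAB+\tfrac32\bar aB^2,
$$

which is positive definite exactly when $\bar a<3/8$. In that case, the variance parameter $\tau$ sees $W$ essentially only in the direction of $g$. The noise in that direction has size $n^{-1/2}$, rather than $\sqrt{d/n}$.

**Remark (Size of the Improvement).** For fixed $t_0$, the MLE misses the rate $\epsilon_n(t_0)$ by a factor of order $\min\{d,n/d\}^{1/4}$. Score matching with $\bar a<3/8$ uses neither $t_0$ nor $R$. It attains $\epsilon_n(t_0)$ when $d\le\sqrt n/L^3$ or $t_0\le L^{-3/2}$, and is within a factor $L^{3/2}$ otherwise. This is compatible with the classical efficiency of the MLE, which fixes both $d$ and a nonzero $\theta^*$.

## 6 Conclusions

The first question of the introduction has a positive answer: reweighting the noise levels improves both the recovery threshold and the worst-case rate of the likelihood. For the second question, the mean retained-signal level decides the outcome. It must equal $3/10$ for optimal weak recovery, and lie below $3/8$ for minimax adaptation. The level $3/10$ achieves both.

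The results concern global minimizers and Gaussian covariates. We have not treated the cost of optimization, the proportional regime $d\asymp n$, or the boundary $b=b_c>0$. We also do not know whether the term $\delta L^{3/2}$ in Main Theorem 5.2 can be removed.

# Appendices

- Appendix A establishes the loss expansions, a uniform deviation bound, and the random-matrix estimates.
- Appendix B proves the quadratic reduction and the variational formula of Section 3.
- Appendix C proves the recovery results of Section 4.
- Appendix D proves the minimax results of Section 5.

The constant $C$ depends only on $R$ and $\bar a$ and may change from line to line. A prefix $\Delta$ denotes the candidate value minus the ground truth value. We write $P$ for expectation under the ground truth and $\|\cdot\|_q$ for the corresponding $L^q$ norm. We also write $\bar a$ for $\bar a_n$, passing to the limit only in statements that contain $o(1)$ terms. Set

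$$
m=t\mu,\quad v=(1-t^2)\mu^2,\quad M=|\mu|+|\mu^*|,\quad \ell=\int\ell_a\,\mathrm d\omega_n,\quad \mathcal L=P\Delta\ell .
$$

Since $\Delta v=x^\top\Delta S\,x$, we have $\mathbb E(\Delta v)^2=2\|\Delta S\|_F^2+(\operatorname{tr}\Delta S)^2=3B^2$. In particular, $\|\Delta S\|_F\le2B$.

## A Auxiliary Identities and Bounds

**Lemma A.1 (Loss Identities).** *For $0<a<1$, let $\mathsf s=-y_a+\sqrt af(w)$. The denoising loss $\frac1{2a}\mathbb E_\xi[\mathsf s^2+2\mathsf s\xi/\sqrt{1-a}]$ equals $\ell_a$ up to a parameter-free term. In the same sense, $\int_0^{a_1}\ell_a\,\mathrm da$ is the noise-averaged negative log-likelihood of $y_{a_1}$. For every $a\in[0,1]$, we have $P\Delta\ell_a=\frac12\mathbb E(\Delta f(w))^2$.*

*Proof.* These are the identities of Luo and Hashemi (2026b) in the variable $w=ay+\sqrt{a(1-a)}\,\xi$. The parameter-dependent part of the denoising loss is $\mathbb E_\xi[\frac12f^2-yf+\sqrt{a/(1-a)}\,\xi f]$. Gaussian integration by parts turns this into (2).

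Let $G(w)=\ln(\cosh\mu w+t\sinh\mu w)$, so that $G'=f$. Then

$$
\frac{\mathrm d}{\mathrm da}\mathbb E_\xi\Big[\frac a2\mu^2-G(w)\Big]=\frac{\mu^2}2-\mathbb E_\xi\Big[yf+\frac{1-2a}2f'\Big]=\ell_a .
$$

The expression $\frac a2\mu^2-G(w)$ vanishes at $a=0$ and is the parameter-dependent part of the negative log-likelihood of $y_a$. This proves the second claim.

Finally, $\mathbb E[\varepsilon f]=a\mathbb Ef'$ and $\mathbb E[s\mu^*\mid x,w]=f^*(w)$. Hence $P\ell_a=\mathbb E[\frac12f^2-ff^*]$. ∎

**Lemma A.2 (Pointwise Expansion).** *Define $r_a$ by*

$$
\ell_a=\tfrac12m^2-my-av(y^2-1)+r_a,
$$

*and let $D=|\Delta v|+M|\Delta m|$. Then $|r_a|\le C\mu^2(1+y^2)$, and*

$$
|\Delta f-\Delta m-w\Delta v|\le2MDw^2e^{3M|w|},\qquad
|\Delta r_a|\le CMD(1+|y|)\,\mathbb E_\xi\big[(1+w^2)e^{3M|w|}\big].
$$

*Proof.* Put $F=f-m$. Then $F(0)=0$, $F'=v-2mF-F^2$ and $0\le F'\le\mu^2$. Substituting $f^2=\mu^2-f'$ into (2) gives

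$$
r_a=\mathbb E_\xi\big[(a-\tfrac12)(F'-v)-y(F-vw)\big]. \tag{6}
$$

The bound on $r_a$ follows from $|F'-v|\le\mu^2$. Next,

$$
\Delta F'=\Delta v-2F^*\Delta m-(2m+F+F^*)\Delta F .
$$

Here $|F^*|\le M^2|w|$ and $|2m+F+F^*|=|m+f+f^*-m^*|\le2M$. The first two terms on the right are together at most $De^{M|w|}$ in absolute value. Grönwall's inequality therefore gives $|\Delta F|\le D|w|e^{3M|w|}$, and hence

$$
|\Delta F'-\Delta v|\le4MD|w|e^{3M|w|}.
$$

Integration proves the first displayed bound of the lemma, and (6) gives the second. ∎

**Lemma A.3 (Population Loss).** *Let $r=\int r_a\,\mathrm d\omega_n$ and $\mathcal D=B+\Lambda\|\Delta c\|$.*

*(i) For $\|\theta\|\le R_1$, we have $\|\Delta c\|^2+\|\Delta(\theta\theta^\top)\|_F^2\le C\mathcal L$, where $C$ also depends on $R_1$.*

*(ii) There is $\Lambda_0>0$ such that, for $\Lambda\le\Lambda_0$,*

$$
\big|\mathcal L-\tfrac12\|\Delta c\|^2-\tfrac32\bar aB^2\big|\le C\Lambda\mathcal D(\|\Delta c\|+\mathcal D),\qquad \|\Delta r\|_2\le C\Lambda\mathcal D .
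$$

*Proof.* (i) We have $\Delta f'=\Delta(\mu^2)-(f+f^*)\Delta f$. With $\psi(w)=\exp\int_0^w(f+f^*)$, this gives

$$
\psi(w)\Delta f(w)=\Delta m+\Delta(\mu^2)\int_0^w\psi .
$$

If $M\le K$ and $|w|\le1$, then $e^{-K}\le\psi\le e^K$. Change variables to $\int_0^w\psi$, whose range contains $[-e^{-K},e^{-K}]$. We obtain

$$
\int_{-1}^1(\Delta f)^2\,\mathrm dw\ge Y/C_K,\qquad Y:=(\Delta m)^2+(\Delta(\mu^2))^2 .
$$

Given $(x,s)$, we have $w\sim\mathcal N(as\mu^*,a)$. This density is bounded below on $[-1,1]$ when $a\ge\bar a/2$ and $M\le K$. Also, $\omega_n([\bar a/2,1])\ge\bar a/2$. Lemma A.1 thus yields $\mathcal L\ge\mathbb E[Y\mathbf 1_{M\le K}]/C_K$.

Gaussian hypercontractivity gives $\|Y\|_2\le C\,\mathbb EY$. By Cauchy–Schwarz, $\mathbb E[Y\mathbf 1_{M>K}]\le\frac12\mathbb EY$ for a large $K$ that depends only on $R$ and $R_1$. The claim follows because $\mathbb EY\ge\|\Delta c\|^2+2\|\Delta(\theta\theta^\top)\|_F^2$.

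(ii) For each fixed $q$, hypercontractivity gives $\|M\|_q\le C\Lambda$, $\|\Delta m\|_q\le C\|\Delta c\|$ and $\|D\|_q\le C\mathcal D$. The variables $M/\Lambda$ and $w$ are uniformly sub-Gaussian, so $\mathbb Ee^{100M|w|}\le C$ if $\Lambda_0$ is small. By Lemma A.2 and Hölder's inequality, both $\Delta r$ and $\Delta f-\Delta m-w\Delta v$ have $L^2$ norm at most $C\Lambda\mathcal D$.

Moreover, $\mathbb E[w\mid x]=am^*$ and $\mathbb E[w^2\mid x]=a+a^2\mu^{*2}$. Therefore

$$
\mathbb E(\Delta m+w\Delta v)^2=\|\Delta c\|^2+3aB^2+O\big(\Lambda B\|\Delta c\|+\Lambda^2B^2\big).
$$

Lemma A.1 and integration over $a$ complete the proof. ∎

For the next lemma, let $\mathcal G=\{\|x\|\le n,\ y^2+\varepsilon^2\le C_0L\}$, with $C_0$ chosen so that $\mathbb P(\mathcal G^c)\le n^{-100}$.

**Lemma A.4 (Uniform Deviations).** *Consider a family of functions $\phi$ of $(x,s,\varepsilon)$ with $\|\phi\|_2\le n$ and sub-exponential norms $K_\phi:=\|\phi\mathbf 1_{\mathcal G}\|_{\psi_1}\le n$. Suppose it has an $n^{-20}$-net of size $n^{Cd}$ in the supremum norm on $\mathcal G$. Then w.h.p. every member satisfies*

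$$
|(P_n-P)\phi|\le C\big(\|\phi\|_2\,\delta L^{1/2}+K_\phi\,\delta^2L^2+n^{-5}\big).
$$

*Proof.* All observations lie in $\mathcal G$ w.h.p., and $|P\phi\mathbf 1_{\mathcal G^c}|\le n^{-49}$. It therefore suffices to treat $Y=\phi\mathbf 1_{\mathcal G}$. Split its moments at $T=40K_\phi L$ and use $\mathbb Ee^{|Y|/K_\phi}\le2$. For integers $q\ge2$,

$$
\mathbb E|Y|^q\le\|Y\|_2^2T^{q-2}+2\,q!\,(2K_\phi)^qn^{-20}\le\frac{q!}2\big(\|Y\|_2^2+16K_\phi^2n^{-20}\big)T^{q-2}.
$$

Apply Bernstein's inequality with failure probability $2e^{-C'dL}$, for a large $C'$, and take a union bound over the net. Passing from the net to the whole family changes $(P_n-P)Y$, $\|Y\|_2$ and $K_\phi$ by $O(n^{-20})$. ∎

The net condition holds for the two families used below. On $\mathcal G$, and for bounded $\theta$, the functions $\ell$, $m$ and $v$ have parameter gradients bounded by $n^C$. For $|\nu|\ge n^2$, they are within $n^{-30}$ of their values at $\nu=\pm\infty$. A grid of polynomially small mesh therefore suffices.

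We use two published random-matrix results.

**Universality** (Brailovskaya and van Handel, 2024, Section 2.2.1). Let $H=Z_0+\sum_iZ_i$ be a symmetric $d\times d$ matrix, with $Z_0$ deterministic and the $Z_i$ independent, centered, and of norm at most $R_0$. Let $\Gamma$ be the Gaussian matrix with the same mean and covariance. Put $\sigma^2=\|\mathbb E(H-Z_0)^2\|$ and $\sigma_*^2=\sup_{\|u\|=\|u'\|=1}\mathbb E\langle u,(H-Z_0)u'\rangle^2$. For every $q\ge0$, with probability at least $1-de^{-q}$, the spectra of $H$ and $\Gamma$ are within Hausdorff distance

$$
C\big(\sigma_*q^{1/2}+R_0^{1/3}\sigma^{2/3}q^{2/3}+R_0q\big).
$$

**Rank-one deformation** (Capitaine et al., 2009, Theorem 2.1). Let $\Gamma_0$ be a GOE matrix with off-diagonal variance $1/d$, so that $\|\Gamma_0\|\to2$. For fixed $\beta>1$ and deterministic unit vectors $e_0$, we have $\lambda_{\max}(\Gamma_0+\beta e_0e_0^\top)\to\beta+1/\beta$ in probability.

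**Lemma A.5 (The Noise Matrix).** *There is a symmetric matrix $W$ with $\|W-W_0\|=O_P(\delta^2)$ and the following properties. Let $V=\operatorname{span}(u^*,\zeta)$, $e=g/\|g\|$ and $h=e^\top We$.*

*(i) $\|W\|=(\sqrt8+o_P(1))\delta$. Uniformly over $q$ in the unit ball of $V$,*

$$
\max\{u^\top Wu:\ \|u\|=1,\ \Pi_Vu=q\}=\sqrt8\,\delta\sqrt{1-\|q\|^2}+o_P(\delta).
$$

*(ii) $\sqrt n\,h\xrightarrow{\mathsf d}\mathcal N(0,6)$ and $\|We-he\|=(\sqrt2+o_P(1))\delta$. Uniformly over unit vectors $u$,*

$$
u^\top Wu-h\le(\sqrt8+o_P(1))\,\delta\sin\angle(u,e). \tag{7}
$$

*Proof.* **Step 1. Decoupling.** Let $X$ be the design matrix and $\boldsymbol\varepsilon$ the noise vector. Put $\bar\varepsilon=\boldsymbol\varepsilon/\|\boldsymbol\varepsilon\|$, $\Xi=\operatorname{diag}(\varepsilon_i^2-1)$ and $\eta=X^\top\bar\varepsilon$. Then $\zeta=\|\boldsymbol\varepsilon\|\eta/n$ and $W_0=X^\top\Xi X/n$. With an independent $\eta'\sim\mathcal N(0,I_d)$, set

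$$
X'=X+\bar\varepsilon(\eta'-\eta)^\top,\qquad W=X'^\top\Xi X'/n .
$$

We have $\|\Xi\bar\varepsilon\|=O_P(1)$, and both $\|X^\top\Xi\bar\varepsilon\|$ and $\|\eta'-\eta\|$ are $O_P(\sqrt d)$. Expanding the product gives $\|W-W_0\|=O_P(d/n)$.

The matrix $X'$ is standard Gaussian and independent of $(\boldsymbol\varepsilon,\eta)$, which determine $V$ and $e$. Multiplying $X'$ on the right by an orthogonal matrix that depends on $(\boldsymbol\varepsilon,\eta)$ preserves the joint law of $(X',\boldsymbol\varepsilon)$. We may therefore treat $V$ and $e$ as deterministic.

**Step 2. Extreme eigenvalues.** Let $\bar W=W/(\sqrt2\delta)$. We claim that, for fixed $\beta>1$ and deterministic unit $e_0$,

$$
\|\bar W\|\to2,\qquad \lambda_{\max}(\bar W+\beta e_0e_0^\top)\to\beta+1/\beta\qquad\text{in probability.} \tag{8}
$$

Restrict the $i$th summand to the event $T_i=\{\varepsilon_i^2\le CL,\ \|x_i'\|^2\le C(d+L)\}$, which fails with probability at most $n^{-10}$. By rotational invariance, $Y_i=(\varepsilon_i^2-1)\mathbf 1_{T_i}x_i'x_i'^\top$ has mean $\kappa_1I_d$ with $\kappa_1=O(n^{-5})$. For symmetric $U$,

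$$
\mathbb E\langle Y_i,U\rangle^2=\kappa_2\big(2\|U\|_F^2+(\operatorname{tr}U)^2\big),\qquad \kappa_2\to2 .
$$

Take $Z_i=(Y_i-\kappa_1I_d)/\sqrt{2nd}$. Their sum is $\bar W+o_P(1)$, and its Gaussian model is $\sqrt{\kappa_2/2}\,\Gamma_0+O_P(d^{-1/2})I_d$. Thus $\sigma=O(1)$, $\sigma_*=O(d^{-1/2})$ and $R_0\le C(\delta L+L^2/\sqrt n)$. By (1), $R_0\ln^2d\to0$. The two quoted results, with $q=2\ln d$, prove (8).

**Step 3. Proof of (i).** Write $\varsigma=\sin\angle(u,e_0)$. By (8), $u^\top\bar Wu\le\beta\varsigma^2+1/\beta+o_P(1)$ uniformly in $u$. The infimum of $\beta\varsigma^2+1/\beta$ over $\beta>1$ is $2\varsigma$, and finitely many values of $\beta$ approximate it uniformly on $[0,1]$. Hence

$$
u^\top\bar Wu\le2\sin\angle(u,e_0)+o_P(1)\qquad\text{uniformly in }u. \tag{9}
$$

Fix $q\in V$ with $0<\|q\|<1$ and take $e_0=q/\|q\|$. Then (9) gives the upper bound in (i).

For the lower bound, compress $\bar W$ to $\operatorname{span}(e_0)\oplus V^\perp$. This is a matrix of the same form in dimension $d-1$. Add $\beta e_0e_0^\top$ with $\beta=(1-\|q\|^2)^{-1/2}$, and let $u$ be a top unit eigenvector with $\langle u,e_0\rangle\ge0$. By (8) and (9),

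$$
\beta\varsigma^2+1/\beta+o_P(1)=u^\top\bar Wu\le2\varsigma+o_P(1).
$$

It follows that $\varsigma\to1/\beta$, so $\Pi_Vu\to q$ and $u^\top\bar Wu\to2\sqrt{1-\|q\|^2}$.

Every feasible vector has the form $q+\sqrt{1-\|q\|^2}\,u_\perp$ with $u_\perp$ a unit vector in $V^\perp$. The maximum therefore has a modulus of continuity in $q$ that depends only on $\|\bar W\|$. This gives the lower bound at $q$, and a finite net gives uniformity.

**Step 4. Proof of (ii).** The variable $h$ is an average of independent centered variables of variance $6$, so the central limit theorem applies. Given $\boldsymbol\varepsilon$ and $X'e$, the vector $We-he$ is an isotropic Gaussian on $e^\perp$. Its coordinate variance is $\|\Xi X'e\|^2/n^2=(2+o_P(1))/n$, which gives the stated norm.

For $u=\cos\varphi\,e+\sin\varphi\,e'$ with a unit vector $e'\perp e$,

$$
u^\top Wu-h=2\sin\varphi\cos\varphi\,\langle e',We\rangle+\sin^2\varphi\,(e'^\top We'-h). \tag{10}
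$$

If $\sin\varphi\le\epsilon$, this is at most $(\sqrt8+6\epsilon+o_P(1))\delta\sin\varphi$. If $\sin\varphi>\epsilon$, use (9) and $h=o_P(\delta)$. Since $\epsilon>0$ is arbitrary, (7) follows. ∎

We also use the elementary estimates $\|\zeta\|=(1+o_P(1))\delta$ and $\langle u^*,\zeta\rangle=o_P(\delta)$. They imply

$$
\|g\|^2=(1+o_P(1))(\gamma^{*2}+\delta^2). \tag{11}
$$

## B Proofs of the Quadratic Reduction and Variational Formula

### Proof of Proposition 3.1

**Step 1. Attainment and boundedness.** Let $\Sigma_n=P_n[xx^\top]$, so that $\|\Sigma_n-I_d\|\le C\delta$ w.h.p. Since $|f|\le|\mu|$, (2) gives $\ell_a\ge\frac a2\mu^2-|\mu y|$. The objective is therefore coercive in $\theta$, uniformly in $\nu$. It is also continuous on $\mathbb R^d\times[-\infty,\infty]$ and vanishes at $\theta=0$. Its minimum is attained, and

$$
\|\hat\theta\|_{\Sigma_n}\le2\sqrt{P_ny^2}/\bar a .
$$

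Thus $\|\hat\theta\|\le R_1$ w.h.p. for a constant $R_1$.

**Step 2. Proof of (a).** We have

$$
\Delta\ell_a=\mathbb E_\xi\big[\big((\tfrac12-a)(f+f^*)-y\big)\Delta f\big]+a\Delta(\mu^2).
$$

Hence $|\Delta\ell|\le C(M^2+y^2)$, and $K_{\Delta\ell}\le C$ for $\|\theta\|\le R_1$. Split according to whether $M^2+y^2\le CL$. Jensen's inequality and Lemmas A.1 and A.3(i) then give $\|\Delta\ell\|_2^2\le CL\mathcal L+n^{-20}$. At the minimizer, $P_n\Delta\ell\le0$, so Lemma A.4 yields

$$
\mathcal L\le C\big(\sqrt{\mathcal L}\,\delta L+\delta^2L^2\big).
$$

Thus $\mathcal L\le C\delta^2L^2$, and Lemma A.3(i) proves (a).

**Step 3. Proof of (b).** Let $\phi=\Delta r-\bar a(y^2-\varepsilon^2)\Delta v$ and $\zeta'=P_n[(s-t^*)\mu^*x]$. The decomposition in Lemma A.2 gives the exact identity

$$
\widehat{\mathcal R}(\vartheta)-\widehat{\mathcal R}(\vartheta^*)
=\mathcal L-\langle\Delta c,\zeta\rangle-\bar a\langle\Delta S,W_0\rangle
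+\Big[\tfrac12\Delta c^\top(\Sigma_n-I_d)\Delta c-\langle\Delta c,\zeta'\rangle\Big]+(P_n-P)\phi .
$$

If we replace $\mathcal L$ by $\frac12\|\Delta c\|^2+\frac32\bar aB^2$ and $W_0$ by $W$, the first three terms equal $Q$ up to a parameter-free term. On the stated set, $\mathcal D\le B+C\Lambda\delta L$. There are four errors to control.

1. By Lemma A.3(ii), replacing $\mathcal L$ costs at most $C(\Lambda B^2+\Lambda\delta LB+\Lambda^2\delta^2L^2)$.
2. The matrix $\Delta S$ has rank at most two, so replacing $W_0$ costs at most $CB\delta^2L$ w.h.p.
3. Markov's inequality gives $\|\zeta'\|\le\|\theta^*\|\delta L$ w.h.p. Substitute $\Delta c=(c-g)+\zeta$ in the bracket. It becomes a parameter-free term plus $O(\delta A^2+\Lambda\delta LA)$.
4. Lemma A.3(ii) and $\|y^2-\varepsilon^2\|_4\le C\Lambda$ give $\|\phi\|_2\le C\Lambda\mathcal D$. On $\mathcal G$ we have $|\phi|\le CM^2L$, so $K_\phi\le C\Lambda^2L$. Lemma A.4 bounds $|(P_n-P)\phi|$ by $C(\Lambda\mathcal D\delta L^{1/2}+\Lambda^2\delta^2L^3)$.

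Summing these bounds and using $\Lambda\delta L(A+B)\le(A^2+B^2)/L+\Lambda^2\delta^2L^3$ proves (4).

**Step 4. Proof of (c).** The matrix $\hat\theta\hat\theta^\top-\theta^*\theta^{*\top}$ is the symmetrized product of $\hat\theta-\theta^*$ and $\hat\theta+\theta^*$. Consequently,

$$
\mathrm{err}\cdot(\|\hat\theta\|+\|\theta^*\|)\le2\|\hat\theta\hat\theta^\top-\theta^*\theta^{*\top}\|_F . \tag{12}
$$

By (a), it follows that w.h.p.

$$
\|\theta^*\|\ge L^{-1/2}\quad\Longrightarrow\quad \mathrm{err}\le C\delta L^{3/2}. \tag{13}
$$

Since $\theta\theta^\top=cc^\top+S$, the right side of (12) is also at most $C(\hat B+\hat\Lambda\delta L)$. If $\mathrm{err}\ge\delta$, then $\|\hat\theta\|+\|\theta^*\|\ge\hat\Lambda/2$. So in all cases $\mathrm{err}\le C(\hat B/\hat\Lambda+\delta L)$. Combining this with $\mathrm{err}\le\hat\Lambda$, we obtain, for any $\beta_1,\beta_2\ge0$,

$$
\hat B\le\beta_1+\hat\Lambda\beta_2\quad\Longrightarrow\quad\mathrm{err}\le C\big(\sqrt{\beta_1}+\beta_2+\delta L\big). \tag{14}
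$$

Now suppose $\|\theta^*\|<L^{-1/2}$. By (a), $\hat\Lambda=o(1)$ w.h.p., so (4) applies to both $\hat\vartheta$ and $\vartheta^*$. Lemma A.5(i) gives

$$
Q(\hat\vartheta)-Q(\vartheta^*)\ge\tfrac12\hat A^2+\tfrac32\bar a\hat B^2-C\delta\hat B-C\delta^2 .
$$

Minimality of $\hat\vartheta$ and (4) therefore imply

$$
\hat A+\hat B\le C(\delta+\hat\Lambda\delta L^{3/2}). \tag{15}
$$

By (1), $\delta L^{3/2}=o(\sqrt\delta)$. Part (c) now follows from (13)–(15). ∎

### Proof of Main Theorem 3.2

Under (5), Proposition 3.1(c) gives $\hat\Lambda=O(\sqrt\delta)$ w.h.p. Then (15) gives $|\hat\gamma|+\hat\tau\le K\delta$ w.h.p. for a constant $K$. The function $\Phi$ is continuous and coercive in $(p,z)$. We enlarge $K$ so that the rescaled set also contains its minimizers.

On $\{|\gamma|+\tau\le K\delta\}$, the error in (4) is $o_P(\delta^2)$ uniformly. Up to a parameter-free term,

$$
2Q=\gamma^2-2\gamma\gamma^*\rho+3\bar a\tau^2-2\bar a\tau\tau^*(1+2\rho^2)-2\big[\gamma\langle u,\zeta\rangle+\bar a\tau\,u^\top Wu\big].
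$$

Write $\gamma=p\delta$ and $\tau=z\delta/(\sqrt8\bar a)$. By (5), $\gamma^*/\delta\to\sqrt b$ and $\tau^*/\delta\to k/\sqrt2$.

There is a unit vector $u^\circ\in V$, orthogonal to $u^*$, with $\zeta=\delta u^\circ+o_P(\delta)$. By Lemma A.5(i), the maximum of the bracket over $u$ with a given $\rho$ equals, up to a uniform $o_P(\delta^2)$,

$$
\delta^2\max_{\rho'^2\le1-\rho^2}\Big[p\rho'+z\sqrt{1-\rho^2-\rho'^2}\Big]=\delta^2\sqrt{(1-\rho^2)(p^2+z^2)} .
$$

Hence the centered objective, multiplied by $2/\delta^2$ and minimized at fixed $(p,z,\rho)$, converges uniformly to $\Phi$ in probability. The estimator therefore satisfies $\Phi(\hat p,\hat z,\hat\rho)\le\min\Phi+o_P(1)$. Compactness gives the conclusion. ∎

## C Proofs for Weak Recovery

### Proof of Main Theorem 4.1

The set of minimizers of $\Phi$ is compact. By Main Theorem 3.2, the estimator recovers whenever no minimizer has $\rho=0$.

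**Step 1. Local and global bounds.** Put $\alpha=8\bar a/3$, $z_0=\alpha(1+k/4)$ and $\Phi_0=-z_0^2/\alpha$. Then

$$
\Phi(0,z,0)=\Phi_0+(z-z_0)^2/\alpha,\qquad b_c=(1-k)_+(z_0-1)_+ .
$$

Taylor expansion gives $\Phi(p,z_0,\rho)=\Phi_0+J(p,\rho)+O(p^4+\rho^4)$, where

$$
J(p,\rho)=(1-1/z_0)p^2-2\sqrt b\,p\rho+(1-k)z_0\rho^2 .
$$

For a global bound, put $z_1=\max\{z,z_0\}$ and use

$$
2\sqrt{(1-\rho^2)(p^2+z^2)}\le z_1(1-\rho^2)+(p^2+z^2)/z_1 .
$$

This gives

$$
\Phi-\Phi_0\ge\Big(1-\frac1{z_1}\Big)p^2-2\sqrt b\,p\rho+(z_1-kz)\rho^2+\frac{(z-z_0)^2}\alpha-\frac{(z_1-z)^2}{z_1}.
$$

The last two terms have a nonnegative sum because $z_0\ge\alpha$. If $k\le1$, then also $z_1-kz\ge(1-k)z_0$. Hence

$$
\Phi(p,z,\rho)\ge\Phi_0+J(p,\rho)\qquad\text{whenever }k\le1\text{ or }\rho=0. \tag{16}
$$

**Step 2. Proof of (a).** Suppose that a minimizer has $\rho=0$. Then $0=\partial_\rho\Phi=-2\sqrt b\,p$. Since $b>0$, this forces $p=0$, and hence $z=z_0$. The form $J$ must then be positive semidefinite. That requires $z_0\ge1$, $k\le1$ and $b\le(z_0-1)(1-k)=b_c$, a contradiction.

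**Step 3. Proof of (b).** If $b<b_c$, then $k<1$ and $J$ is positive definite. By (16), the unique minimizer is $(0,z_0,0)$. Thus $\hat\rho\to0$, $\hat\gamma=o_P(\delta)$ and $\hat\tau/\delta\to(4+k)/\sqrt{18}$. The remaining claims follow from $\|\hat\theta\|^2=\hat\gamma^2+\hat\tau$ and $\hat t=\hat\gamma/\|\hat\theta\|$.

**Step 4. Proof of (c).** Let $b=0$, $k>1$ and $\bar a\ge3/10$. Then $z_0>1$, and (16) gives $\Phi\ge\Phi_0$ on $\{\rho=0\}$. The coefficient of $\rho^2$ in $J$ is negative, so $\min\Phi<\Phi_0$. The estimator therefore recovers.

Now let $b=0$ and $\bar a<3/10$. Put $N=\sqrt{p^2+z^2}$, which is positive at every minimizer because $\min\Phi<0$. We have

$$
\Phi(p,z,\rho)-\Phi(p,z,0)=2N\big(1-\sqrt{1-\rho^2}\big)-kz\rho^2 .
$$

This difference is positive when $\rho\ne0$, $N>0$ and $N\ge kz$. At $k=1$, every minimizer therefore has $\rho=0$. Every minimizer also has $p\ne0$, because $z_0=10\bar a/3<1$ makes the coefficient of $p^2$ in $J$ negative.

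Thus $N>z$ on the compact set of minimizers at $k=1$. This set is upper semicontinuous in $k$. For $k$ slightly above one, every minimizer consequently has $N>kz$, and so $\rho=0$. ∎

### Proof of Proposition 4.2

Put $\lambda=\|\theta^*\|$ and $\kappa=\lambda/\sqrt{1+\lambda^2}$. Under a reference law $\mathbb P_0$, let $y\sim\mathcal N(0,1+\lambda^2)$ be independent of $x$. Let $H_j$ be the orthonormal Hermite polynomials. By Mehler's formula, the one-observation likelihood ratio for direction $u$ is

$$
\sum_{j\ge0}\mathbb E[s^j]\,\kappa^jH_j(\langle u,x\rangle)\,H_j\big(y/\sqrt{1+\lambda^2}\big).
$$

Let $Z_u$ be the $n$-observation likelihood ratio, and let $\varrho=\langle u,u'\rangle$. Since $nt^{*2}\kappa^2=o(d)$ and $n\kappa^4\le(\frac12+o(1))d$,

$$
\mathbb E_0[Z_uZ_{u'}]=\Big(\frac{1+t^{*2}\kappa^2\varrho}{1-\kappa^4\varrho^2}\Big)^n\le\exp\big(d\varrho^2/2+o(d)\big).
$$

For independent uniform $u,u'$, the density of $\varrho$ is at most $C\sqrt d\,(1-\varrho^2)^{(d-3)/2}$. Using $\ln(1-\varrho^2)\le-\varrho^2-\varrho^4/2$, we obtain, for each $\epsilon>0$,

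$$
I_\epsilon:=\mathbb E_{u,u'}\mathbb E_0\big[Z_uZ_{u'}\mathbf 1_{|\varrho|>\epsilon}\big]\le e^{-d\epsilon^4/4+o(d)}\to0 .
$$

Let $\bar Z=\mathbb E_uZ_u$. Under the model, $\mathbb P(\bar Z\le\eta)\le\eta$ for every $\eta>0$. Two conditionally independent posterior draws $u,u'$ therefore satisfy

$$
\mathbb P(|\langle u,u'\rangle|>\epsilon)\le\eta+I_\epsilon/\eta .
$$

Hence $\mathbb E\langle u,u'\rangle^2\to0$. Finally,

$$
\mathbb E\langle\tilde u,u^*\rangle^2\le\mathbb E\big\|\mathbb E[u^*u^{*\top}\mid\text{data}]\big\|_F\le\big(\mathbb E\langle u,u'\rangle^2\big)^{1/2}\to0.\qquad∎
$$

### Proof of Corollary 4.3

At $\bar a=3/10$, we have $b_c=0$ for every $k$. Main Theorem 4.1(a,c) then gives recovery whenever $b>0$ or $k>1$, and Proposition 4.2 excludes all other points.

If $\bar a>3/10$, then $b_c>0$ for $k$ slightly below one, so part (b) gives failure at some $b>0$. If $\bar a<3/10$, part (c) gives failure at some $k>1$. At $\bar a=1/2$, the boundary is $b_c=(1-k^2)_+/3$. ∎

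## D Proofs for Minimax Rates

### Proof of Proposition 5.1

For the uniform weighting, $\mathcal L$ is the Kullback–Leibler divergence by Lemma A.1. Lemma A.3(ii) thus bounds the $n$-sample divergence between two small parameters by $Cn(\|\Delta c\|^2+B^2)$. Let $\eta>0$ be a small constant.

First take $(\theta,t)=(\lambda u,1/2)$ and $(2\lambda u/3,3/4)$, with $\lambda=\eta n^{-1/4}$. These parameters have the same $c$, so their divergence is at most $C\eta^4$. Their distance up to sign is $\lambda/3$. Le Cam's two-point inequality gives a lower bound of order $n^{-1/4}$.

Next choose $e^{d/C}$ unit vectors with pairwise inner products at most $1/2$ in absolute value. Give each the imbalance $t_0$ and the norm $\lambda=\eta\min\{\sqrt\delta,\delta/t_0\}$. The pairwise distances up to sign are at least $\lambda$, and the divergences are at most $Cn(t_0^2\lambda^2+\lambda^4)\le C\eta^2d$. Fano's inequality gives a lower bound of order $\lambda$.

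The result follows from $\epsilon_n(t_0)\le n^{-1/4}+\min\{\sqrt\delta,\delta/t_0\}$. ∎

### Proof of Main Theorem 5.2

**Step 1. Proof of (a).** The bound $\sqrt\delta$ is Proposition 3.1(c). For the other bound, we may assume $t^*>0$ and, by (13), $\|\theta^*\|<L^{-1/2}$. Then $\hat\Lambda=o(1)$ w.h.p. Put $\chi=\tau^*\delta/\|g\|$. By (11), w.h.p.

$$
\chi\le2\|\theta^*\|\delta/t^*\le2\hat\Lambda\delta/t^* .
$$

Let $\vartheta_1$ be the candidate with $(\gamma,\tau,u)=(\|g\|,\tau^*,e)$. It has $A=0$, $\Lambda\le C\hat\Lambda$ and $\|c-c^*\|=\|\zeta\|$. Since $\sin\angle(e,u^*)\le\|\zeta\|/\|g\|$, it also has $B\le C\chi$. Therefore (4) gives

$$
\widehat{\mathcal R}(\vartheta_1)-K_n\le-\bar a\tau^*h+C\chi^2+C\hat\Lambda^2\delta^2L^3 .
$$

At the estimator, $\|g\|\sin\angle(\hat u,e)\le\hat A$ and $|\hat\tau-\tau^*|\le\hat B$. By (7) and (11),

$$
\hat\tau\,\hat u^\top W\hat u-\tau^*h\le|h|\hat B+(\sqrt8+o_P(1))(\chi+\hat B)\hat A .
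$$

Insert this into (3) and (4), and use $\widehat{\mathcal R}(\hat\vartheta)\le\widehat{\mathcal R}(\vartheta_1)$. We obtain

$$
\tfrac12\hat A^2-\sqrt8\,\bar a\hat A\hat B+\tfrac32\bar a\hat B^2
\le o_P(1)(\hat A^2+\hat B^2)+C\big(\chi^2+\chi\hat A+|h|\hat B+\hat\Lambda^2\delta^2L^3\big).
$$

The form on the left is positive definite because $8\bar a^2<3\bar a$. Hence, w.h.p.,

$$
\hat B\le C\big(|h|+\hat\Lambda\delta/t^*+\hat\Lambda\delta L^{3/2}\big).
$$

Now apply (14) and $h=O_P(n^{-1/2})$.

**Step 2. Proof of (b).** Here $\|\theta^*\|=O(\delta)$, so (5) holds with $k=0$ and $b<b_c$. Main Theorem 4.1(b) gives $\|\hat\theta\|^2/\delta\to\sqrt{8/9}$. The claim follows because $\|\theta^*\|=o(\sqrt\delta)$.

**Step 3. Proof of (c).** When $\theta^*=0$, we have $B=\tau$ and $\|g\|=(1+o_P(1))\delta$. On the set in Proposition 3.1(b), $\Lambda^2\le C(\tau+\delta^2L^2)$. The assumption on $d$ gives $\delta^2L^3=o(n^{-1/2})$. For $\Lambda=o(1)$, the error in (4) is therefore $o(1)(A^2+\tau^2+1/n)$.

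Define

$$
\Psi(\tau)=\bar a\Big[\frac{3-8\bar a}2\tau^2-h\tau\Big].
$$

Applying (7) and minimizing over $A$ gives

$$
\widehat{\mathcal R}(\hat\vartheta)-K_n\ge\Psi(\hat\tau)-o_P(1)(\hat\tau^2+1/n).
$$

Conversely, take any $0\le\tau_1=O_P(n^{-1/2})$, and define an angle $\varphi$ by $\sin\varphi=\sqrt8\,\bar a\tau_1/\|g\|=O_P(d^{-1/2})$. Consider the candidate

$$
\tau=\tau_1,\qquad \gamma=\|g\|\cos\varphi,\qquad u=\cos\varphi\,e+\sin\varphi\,\frac{We-he}{\|We-he\|}.
$$

It has $A=\sqrt8\,\bar a\tau_1$. By (10) and Lemma A.5(ii), $u^\top Wu-h=(8\bar a+o_P(1))\tau_1$. Its objective is thus $K_n+\Psi(\tau_1)+o_P(1/n)$. By minimality,

$$
\Psi(\hat\tau)\le\Psi(\tau_1)+o_P(1)(\hat\tau^2+1/n). \tag{17}
$$

If $\bar a<3/8$, take $\tau_1=h_+/(3-8\bar a)$, which minimizes the strongly convex function $\Psi$ on $[0,\infty)$. Then (17) gives $\hat\tau-\tau_1=o_P(n^{-1/2})$. Also, $\hat\gamma^2\le C\delta^2L^2=o(n^{-1/2})$ w.h.p. The limit law follows from $\|\hat\theta\|^2=\hat\gamma^2+\hat\tau$ and Lemma A.5(ii).

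If $\bar a=3/8$, fix $K>0$ and take $\tau_1=2K/\sqrt n$. On the event $\{h>0,\ \sqrt n\hat\tau\le K\}$, (17) forces $\sqrt n\,h\le o_P(1)$. Since $\sqrt n\,h$ converges to $\mathcal N(0,6)$, this event has vanishing probability, while $\mathbb P(h>0)\to1/2$. This proves (c).

**Step 4. The equivalence.** Let $d=o(\sqrt n/L^3)$, so that $\delta L^{3/2}=o(n^{-1/4})$. Part (a) then gives rate-optimality on every $\mathcal P(t_0)$ when $\bar a<3/8$.

For $t_0=1/2$, the rate is of order $n^{-1/4}$, and the class contains $\theta^*=0$. Parts (b) and (c) show that $n^{1/4}\,\mathrm{err}$ is not bounded in probability at that point when $\bar a\ge3/8$. ∎
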